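\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\act}[1]{\textsf{#1}}

\title{Policy Iteration Simulates NOR Networks: A Short Proof of the
Exponential Lower Bound for Deterministic Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhong and Ye proved that Howard's policy iteration can take exponentially
many iterations on deterministic Markov decision processes (MDPs), using one
construction for discounted rewards and another for average rewards.
We give a short proof of both results from a single construction.
Policy iteration can simulate any network of two-input NOR gates, at three
iterations per step, while the total weight of the true gates increases.
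A counter built from half adders keeps this weight increasing for
exponentially many steps. The instances have at most two actions per state,
which improves on the four actions previously used for average rewards.
\end{abstract}

\paragraph{Keywords.} policy iteration; deterministic MDPs; lower bounds;
Boolean networks.

\section{Introduction}

A Markov decision process (MDP) models a controller that collects rewards
while moving between states. Its performance is usually measured by the
discounted sum of the rewards or by their long-run average.
The policy iteration algorithm of \citet{Howard} handles both criteria.
It repeatedly computes the values of the current policy and lets all states
switch at once to the actions that look best under those values.

The algorithm is strongly polynomial for every fixed discount factor
\citep{Ye}. With stochastic transitions, it can take exponentially many
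iterations for average rewards \citep{Fearnley} and for discounts close to
one \citep{Hollanders}. The deterministic case remained open much longer.
There the simplex method with Dantzig's rule is strongly polynomial for
arbitrary discounts \citep{PostYe}, and the lower bounds for policy iteration
were quadratic in the number \(N\) of states \citep{HansenZwick,Asadi}.

\citet{ZhongYe} settled this case by proving \(\exp(\Omega(N))\) lower bounds
for both criteria. They treat the two criteria with separate constructions.
In each, the carries of a binary counter are computed by comparing finely
balanced sums of rewards, and most of the proof consists of tracking these
sums through the iterations.

\paragraph{Our contributions.}
We prove both lower bounds with a construction in which the computation is
done by the transitions, so that rewards need only a crude estimate.
\begin{itemize}
\item \textbf{A short proof for discounted MDPs.}
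We recover the bound of \citet{ZhongYe} with the same parameters:
\(\exp(\Omega(N))\) iterations, at most two actions per state, and encoding
length \(O(N^2)\) (Theorem~\ref{thm:disc}). The analysis of policy iteration
concerns a single gadget, a NOR gate, and involves no binary arithmetic.
Counting enters afterwards, through the identity satisfied by a half adder.
\item \textbf{Two actions for average-reward MDPs.}
The same instances and the same argument give their average-reward bound,
with two actions per state in place of four (Theorem~\ref{thm:avg}).
\end{itemize}
Our constant in the exponent is smaller than theirs. We do not revisit their
results on small rewards or their upper bounds.

Several ingredients come from earlier work. Two cycles that overtake each
other every three iterations, and constant-length delay paths that keep zero
bits from switching, appear in \citet{ZhongYe}. Our lanes are a bare form of
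the deceleration lane of \citet{Friedmann}. \citet{FS15,FS16} iterate a
circuit with two alternating copies, in stochastic MDPs and in two-player
games. They drive the copies with a clock that is itself an exponential
lower-bound instance, whereas our copies drive each other.
The counter is the classical carry-save counter. The passage from average to
discounted rewards follows \citet{Blackwell} and \citet{ZP}.
The proofs below use no external results.

\section{Lower bounds for deterministic MDPs}

In a deterministic MDP with \(N\) states, action \(a\) at state \(s\) earns
\(r(s,a)\) and leads to \(f(s,a)\). Fix a policy \(\pi\), that is, one action
at each state. The \emph{trajectory} of \((s,a)\) takes \(a\) once and then
follows \(\pi\), including at later visits to \(s\). The trajectory of \(s\)
is that of \((s,\pi(s))\). Choose a reference state \(s_C\) on each cycle
\(C\) of \(\pi\). Suppose that the trajectory of \((s,a)\) has rewards
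\(r_0,r_1,\ldots\) and ends in \(C\), and let \(\ell\le N\) be the first
positive time at which it visits \(s_C\). Its \emph{gain} \(J(s,a)\) is the
mean reward of \(C\), and its discounted and relative values are
\[
Q_\gamma(s,a)=\sum_{\tau\ge0}\gamma^\tau r_\tau,\qquad
Q(s,a)=\sum_{\tau<\ell}\bigl(r_\tau-J(s,a)\bigr).
\]
The \emph{bias} \(V(s)=Q(s,\pi(s))\) vanishes at each \(s_C\), so
\begin{equation}
Q(s,a)=r(s,a)-J(s,a)+V(f(s,a)).
\label{eq:bias}
\end{equation}
Howard's policy iteration evaluates these quantities under \(\pi_t\) and
chooses \(\pi_{t+1}(s)\), for all \(s\) at once, as follows.
\begin{itemize}
\item \emph{Discounted rule.} Maximize \(Q_\gamma(s,a)\).
\item \emph{Average-reward rule.} Maximize \((J(s,a),Q(s,a))\)
lexicographically.
\end{itemize}
A state keeps its action if that action is a maximizer, and the algorithm
stops when no state switches. \citet{ZhongYe} subtract the gain of \(s\)
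in~\eqref{eq:bias}. This gives the same rule, because \(Q\) is only compared
between actions of equal gain.

\begin{theorem}
\label{thm:disc}
For every \(d\ge1\), there are a deterministic MDP with \(N=288d+2\) states
and at most two actions per state, a discount factor, and an initial policy
from which the discounted rule takes at least
\(3(2^d-1)=\exp(\Omega(N))\) iterations. The instance, including its
discount, can be written with \(O(N^2)\) bits.
\end{theorem}

\begin{theorem}
\label{thm:avg}
The same MDP has a strongly connected transition graph. Under the
average-reward rule from the same initial policy, no state attains its optimal
gain during the first \(3(2^d-1)\) iterations.
\end{theorem}

Section~\ref{sec:construction} turns an arbitrary NOR network into an MDP,
and Section~\ref{sec:values} shows how to compare its actions.
Section~\ref{sec:proofs} proves that policy iteration simulates the network
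and then supplies a network that counts.

\subsection{Formal construction}
\label{sec:construction}

A \emph{NOR network} has gates \(1,\ldots,m\). Each gate \(g\) has a set
\(I(g)\) of one or two input gates and a positive integer weight \(w_g\).
If \(X\) is the set of true gates, the next set of true gates and the weight
of \(X\) are
\[
F(X)=\{g:I(g)\cap X=\emptyset\},\qquad w(X)=\sum_{g\in X}w_g.
\]
A \emph{rising orbit} is a sequence \(X_0,\ldots,X_K\), \(K\ge1\), of
nonempty proper subsets of \(\{1,\ldots,m\}\) such that \(X_{n+1}=F(X_n)\)
and \(w(X_{n+1})>w(X_n)\) for \(n<K\). Given a network, set
\[
N=24m+2,\qquad L=6m+1,\qquad W=w_1+\cdots+w_m,\qquad T=N^2W.
\]

\paragraph{States.}
The MDP consists of two identical \emph{rings} of \(12m+1\) states.
A ring has a \emph{hub} \(x_0\) and, for each gate \(g\), a \emph{selector}
\(x_g\), a \emph{lane} \(y_{g,1},\ldots,y_{g,5}\), a \emph{reader} \(z_g\),
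and five padding states. A bar denotes the corresponding state in the other
ring, and \(y_{g,6}\) is another name for \(x_{g-1}\).

\paragraph{Transitions and rewards.}
The actions are as follows (see Figure~\ref{fig:gate}).
\begin{center}
\begin{tabular}{lllc}
\toprule
State & Action & Successor & Reward\\
\midrule
hub \(x_0\) & \act{stay} & \(x_m\) & \(0\)\\
 & \act{leave} & \(\bar x_0\) & \(0\)\\
selector \(x_g\) & \act{enter} & \(y_{g,1}\) & \(Lw_g\)\\
 & \act{bypass} & first padding state of \(g\) & \(0\)\\
lane state \(y_{g,j}\), \(1\le j\le5\) & \act{advance} & \(y_{g,j+1}\) & \(0\)\\
 & \act{exit} & \(\bar z_g\) & \(-gT\)\\
reader \(z_g\) & one for each \(h\in I(g)\) & \(y_{h,1}\) & \(0\)\\
\bottomrule
\end{tabular}
\end{center}
The padding states of \(g\) have one action each and form a zero-reward path
to \(x_{g-1}\). Thus the lane and the bypass both lead from \(x_g\) to
\(x_{g-1}\) in six transitions. Every cycle within a ring passes through the
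hub and has length \(L\). If it enters the lanes of the gates in \(X\), its
mean reward is \(w(X)\).

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=latex,font=\small,
  st/.style={circle,draw,minimum size=27pt,inner sep=0pt}]
\node[st] (x) at (-0.6,0) {$x_g$};
\foreach \j in {1,...,5} \node[st] (y\j) at (1.7*\j,0) {$y_{g,\j}$};
\node[st] (n) at (10.4,0) {$x_{g-1}$};
\node[st] (z) at (5.1,-1.9) {$\bar z_g$};
\node[st] (p) at (2.9,-2.6) {$\bar y_{h,1}$};
\node[st] (q) at (7.3,-2.6) {$\bar y_{h',1}$};
\draw[->] (x)--node[below] {$Lw_g$} (y1);
\draw[->] (y1)--(y2); \draw[->] (y2)--(y3); \draw[->] (y3)--(y4);
\draw[->] (y4)--(y5); \draw[->] (y5)--(n);
\draw[->] (x) to[bend left=24] node[above] {bypass (six transitions)} (n);
\foreach \j in {1,...,5} \draw[->,dashed] (y\j)--(z);
\node at (8.3,-1.3) {exits: $-gT$};
\draw[->] (z)--(p); \draw[->] (z)--(q);
\end{tikzpicture}
\caption{A gate \(g\) with inputs \(h,h'\). Barred states lie in the other ring.}
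\label{fig:gate}
\end{figure}

\paragraph{Discount and initial policy.}
All rewards are integers of magnitude at most \(R=mT\). We take
\[
\gamma=1-\frac1{10N^2R}.
\]
Under a policy, a lane has \emph{depth} \(k\) if its first \(k\) states exit
and the others advance. It is \emph{open} if it has depth \(0\).
The readers of a ring \emph{report} a set \(X\) if each \(z_g\) with
\(I(g)\cap X\ne\emptyset\) points to the lane of a gate in \(X\).
A policy \emph{encodes} the pair \((U,X)\) if the rings can be named \(A\)
and \(B\) so that both hubs stay and
\begin{itemize}
\item in \(A\), exactly the selectors of \(U\) enter, and all lanes are open;
\item in \(B\), exactly the selectors of \(X\) enter, the lanes of \(X\) are
open, all other lanes have depth \(3\), and the readers report \(X\).
\end{itemize}
Given a rising orbit, we let \(\pi_0\) be any policy that encodes
\((X_0,X_1)\).

\subsection{Policy values and local updates}
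\label{sec:values}

Call a policy \emph{regular} if each of its cycles lies within one ring and
its cycles have distinct positive means. These means are then integers in
\([1,W]\). Under a regular policy, a trajectory takes finitely many exits.
Its \emph{toll} is the sum of the gate indices \(g\) over these exits, and its
\emph{rank} is the pair \((\text{gain},-\text{toll})\), ordered
lexicographically. States and actions inherit the ranks of their
trajectories. An action \emph{beats} another if both update rules strictly
prefer it.

\begin{lemma}[Action ordering]
\label{lem:order}
Under a regular policy, \(a\) beats \(a'\) at \(s\) if
\textup{(i)} \(a\) has higher rank, or
\textup{(ii)} the gains are equal and \(Q(s,a)>Q(s,a')\).
\end{lemma}

\begin{proof}
All exits on a trajectory occur before time \(\ell\). Hence
\(Q(s,a)+T\cdot\text{toll}\) is a sum of at most \(N\) terms in \([-W,LW]\),
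and it lies in the interval \([-NW,NLW]\), whose length is less than \(T\).
A smaller toll therefore gives a larger \(Q\). In both cases, the
average-reward rule strictly prefers \(a\).

For the discounted rule, write \(\mu=J(s,a)\) and
\(D_C=\sum_{\tau\ge0}\gamma^\tau(r_{\ell+\tau}-\mu)\), which depends only on
the cycle \(C\) reached. We have \(|r_\tau-\mu|\le2R\), so
\(|Q(s,a)|\le2NR\). The partial sums of \((r_{\ell+\tau}-\mu)_{\tau\ge0}\)
vanish after each lap of \(C\), so they too are bounded by \(2NR\).
By summation by parts, \(D_C\) is a weighted average of these partial sums,
and \(|D_C|\le2NR\). Since \(1-\gamma^\tau\le N(1-\gamma)\) for \(\tau\le N\),
\[
Q_\gamma(s,a)
=\frac{\mu}{1-\gamma}+\sum_{\tau<\ell}\gamma^\tau(r_\tau-\mu)+\gamma^\ell D_C
=10N^2R\,\mu+Q(s,a)+D_C+\delta,
\]
where \(|\delta|\le N(1-\gamma)\cdot4NR=2/5\). Now compare \(a\) with \(a'\).
If \(a\) has larger gain, the first terms differ by at least \(10N^2R\) and
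the remaining terms by at most \(8NR+1\) in total. If the gains are equal,
the cycles coincide, and the integer \(Q(s,a)-Q(s,a')\) is at least
\(1>4/5\). Either way, \(Q_\gamma(s,a)>Q_\gamma(s,a')\).
\end{proof}

From here on, the argument is the same for both rules. Call gate \(g\) of a
ring \emph{quiet} if \(x_{g-1}\) has higher rank than the exits of lane
\(g\), which all have the same rank. The lane of a quiet gate opens by only
one state per iteration, and its selector avoids it in the meantime.

\begin{lemma}[Local updates]
\label{lem:local}
Let \(\pi\) be a regular policy under which every lane has a depth, and let
\(\pi'\) be the next policy. Fix a ring, and let its lane \(g\) have depth
\(k\) under \(\pi\).
\begin{enumerate}
\item[\textup{(a)}] If \(k=0\), then \(x_g\) enters under \(\pi'\).
\item[\textup{(b)}] If \(g\) is quiet under \(\pi\), then under \(\pi'\) its
lane has depth \(\max\{k-1,0\}\), and \(x_g\) enters if and only if \(k=0\).
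\item[\textup{(c)}] Suppose that \(x_0,\ldots,x_m\) all reach the cycle of
\(\pi\) of largest mean with toll zero. Then every gate of the ring is quiet,
and under \(\pi'\) its readers report the set of gates whose lanes were open
under \(\pi\).
\end{enumerate}
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:order} throughout.
(a) Both actions at \(x_g\) reach \(x_{g-1}\) in six transitions.
By~\eqref{eq:bias}, entering has the larger \(Q\), by \(Lw_g\).

(b) For \(j\ge k\), advancing at \(y_{g,j}\) has the rank of \(x_{g-1}\), so
it beats exiting. For \(j<k\), advancing leads to an identical exit one
transition later. By~\eqref{eq:bias}, this lowers \(Q\) by the gain, which is
positive, so exiting beats advancing. If \(k>0\), entering at \(x_g\) has the
rank of an exit and bypassing has the rank of \(x_{g-1}\), so \(x_g\)
bypasses. If \(k=0\), it enters by (a).

(c) The states \(x_0,\ldots,x_m\) and the first states of the open lanes have
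the highest possible rank. Exits, and the first states of the other lanes,
have positive toll and hence lower rank.
\end{proof}

\section{Proofs of the lower bounds}
\label{sec:proofs}

\subsection{Network simulation under policy iteration}

\begin{lemma}[Simulation]
\label{lem:sim}
Let \(X_0,\ldots,X_K\) be a rising orbit, and let \(\pi_0\) encode
\((X_0,X_1)\). Under either rule, \(\pi_{3n}\) encodes \((X_n,X_{n+1})\) for
\(0\le n<K\). Each of the first \(3(K-1)\) iterations changes the policy, and
every cycle of \(\pi_0,\ldots,\pi_{3(K-1)}\) has mean less than \(W\).
\end{lemma}

\noindent\textbf{Proof overview.}
Ring \(B\) holds the better cycle, which runs through the lanes of its true
gates. Its other lanes lead back to the worse cycle in \(A\). An exit from
\(A\) therefore improves the gain exactly when its gate has a true input.
This evaluates all the NOR gates in one iteration. Two more iterations join
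the lanes that remain open into a new cycle, and the rings exchange roles.

\begin{proof}
Let \(U,X,Y\) be consecutive sets of the orbit, and suppose that \(\pi_t\)
encodes \((U,X)\). We show that the next three policies are as in
Table~\ref{tab:updates}. Its last row encodes \((X,Y)\) with the rings
exchanged.

\begin{table}[ht]
\centering
\caption{One step of the network. The lanes of \(Y\) in \(A\) and of \(X\)
in \(B\) are open in every row. The depth columns refer to all other lanes.}
\label{tab:updates}
\medskip
\begin{tabular}{lccccccc}
\toprule
 & \multicolumn{3}{c}{Ring \(A\)} & \multicolumn{3}{c}{Ring \(B\)} & \\
\cmidrule(lr){2-4}\cmidrule(lr){5-7}
Policy & Hub & Entering & Depth & Hub & Entering & Depth & Readers\\
\midrule
\(\pi_t\) & \act{stay} & \(U\) & 0 & \act{stay} & \(X\) & 3 & \(B\) reports \(X\)\\
\(\pi_{t+1}\) & \act{leave} & all & 5 & \act{stay} & \(X\) & 2 & \(B\) reports \(X\)\\
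\(\pi_{t+2}\) & \act{leave} & \(Y\) & 4 & \act{stay} & \(X\) & 1 & \(B\) reports \(X\)\\
\(\pi_{t+3}\) & \act{stay} & \(Y\) & 3 & \act{stay} & \(X\) & 0 & \(A\) reports \(Y\)\\
\bottomrule
\end{tabular}
\end{table}

We first find the cycles of a policy that matches one of the first three
rows. Ring \(B\) contains a cycle \(C\) of mean \(w(X)\), which passes through
its hub, all its selectors, and the lanes of \(X\). Since \(Y=F(X)\) and the
readers of \(B\) report \(X\),
\begin{equation}
\text{for every }g\notin Y,\text{ the reader }z_g\text{ of }B
\text{ points to a state of }C.
\label{eq:read}
\end{equation}
In the first row, no selected action leads out of \(A\). The only other cycle
is therefore the one in \(A\), of mean \(w(U)\), where \(0<w(U)<w(X)\).
In the second and third rows, the hub of \(A\) leaves, so \(A\) contains no
cycle. Every selected action out of \(A\) leads to the hub of \(B\) or to a
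reader in~\eqref{eq:read}, so \(C\) is the only cycle.

These three rows thus describe regular policies whose best cycle is \(C\).
Parts (b) and (c) of Lemma~\ref{lem:local} apply to \(B\) in each iteration
and give the stated choices of its selectors, lanes, and readers.
It remains to treat ring \(A\) and the hub of \(B\).

\medskip\noindent\textbf{Iteration 1: evaluate the gates.}
Under \(\pi_t\), all states of \(A\) have gain \(w(U)<w(X)\). Hence the hub of
\(A\) leaves and the hub of \(B\) stays. All selectors of \(A\) enter, by
Lemma~\ref{lem:local}(a). Consider lane \(g\) of \(A\).
\begin{itemize}
\item If \(g\notin Y\), exiting has gain \(w(X)\) by~\eqref{eq:read}, while
advancing has gain \(w(U)\). All five states exit.
\item If \(g\in Y\), no input of \(g\) lies in \(X\). The reader \(z_g\) of
\(B\) must point to a lane of depth \(3\), which exits back to \(A\).
The exits of lane \(g\) thus have gain \(w(U)\) and positive toll, while
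\(x_{g-1}\) has rank \((w(U),0)\). The gate is quiet, and its lane stays open.
\end{itemize}

\noindent\textbf{Iteration 2: bypass the false gates.}
Under \(\pi_{t+1}\), all gains equal \(w(X)\). The trajectory of a state
\(x_i\) of \(A\) enters lanes \(i,i-1,\ldots\) in turn. It exits at the first
\(h\notin Y\) that it meets, and then has toll exactly \(h\le i\)
by~\eqref{eq:read}. If it meets none, it leaves through the hub with toll
zero. Thus \(x_{g-1}\) has toll at most \(g-1\), whereas the exits of lane
\(g\) have toll at least \(g\). Every gate of \(A\) is quiet, and
Lemma~\ref{lem:local}(b) gives the selectors and lanes in the third row.

Since some gate lies outside \(Y\), staying at the hub of \(A\) has positive
toll. Leaving has toll zero, so this hub still leaves. At the hub of \(B\),
leaving returns to the same state after two zero-reward transitions.
By~\eqref{eq:bias}, this lowers \(Q\) by \(2w(X)\), so this hub stays.

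\medskip\noindent\textbf{Iteration 3: complete the better cycle.}
Under \(\pi_{t+2}\), the states \(x_0,\ldots,x_m\) of \(A\) reach \(C\)
through the two hubs with toll zero. Parts (b) and (c) of
Lemma~\ref{lem:local} give the selectors, lanes, and readers of \(A\) in the
last row. The hub of \(B\) stays, as in Iteration~2. At the hub of \(A\),
staying makes one lap through the lanes of \(Y\) and then leaves.
By~\eqref{eq:bias},
\[
Q(x_0,\act{stay})-Q(x_0,\act{leave})=Lw(Y)-Lw(X)>0,
\]
so this hub switches to \act{stay}.

\medskip
This verifies the table, and induction gives the claimed encodings.
Each iteration changes the lanes of \(B\) outside \(X\), of which there is at
least one. Every cycle that occurs has mean \(w(X_n)<W\) for some \(n\).
\end{proof}

\subsection{Binary counting with NOR gates}

\begin{lemma}[A long rising orbit]
\label{lem:count}
For every \(d\ge1\), some NOR network with \(12d\) gates and weights at most
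\(2^d\) has a rising orbit with \(K=2^d\).
\end{lemma}

\begin{proof}
A \emph{configuration} \(u\) consists of a sum bit \(b_i\) and a carry bit
\(c_i\) for each \(0\le i<d\), with \(c_0=1\). Its value is
\(|u|=\sum_i2^i(b_i+c_i)\). Define \(u^+\) by applying a half adder at every
position:
\[
b_i^+=b_i\oplus c_i,\qquad c_0^+=c_0,\qquad
c_{i+1}^+=b_ic_i\quad(i<d-1).
\]
The identity \(b+c=(b\oplus c)+2bc\) gives
\(|u^+|=|u|+1-2^db_{d-1}c_{d-1}\). Since \(b_{d-1}=c_{d-1}=1\) forces
\(|u|\ge2^d\), we have
\begin{equation}
|u^+|=|u|+1\qquad\text{whenever }|u|<2^d.
\label{eq:increment}
\end{equation}

We compute \(u^+\) with two layers of NOR gates. In this proof a bar denotes
negation. Position \(i\) has four \emph{literal gates}
\([b_i],[\bar b_i],[c_i],[\bar c_i]\) and eight \emph{term gates}
\[
\langle b_i\rangle,\ \langle\bar b_i\rangle,\
\langle c_i\rangle,\ \langle\bar c_i\rangle,\
\langle b_ic_i\rangle,\ \langle b_i\bar c_i\rangle,\
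\langle\bar b_ic_i\rangle,\ \langle\bar b_i\bar c_i\rangle.
\]
The inputs of a term gate are the literal gates of the negations of its
factors. The inputs of a literal gate are terms whose disjunction says that
the literal is false in the next configuration:
\[
\begin{array}{c|cccccc}
\text{gate} & [b_i] & [\bar b_i] & [c_{i+1}] & [\bar c_{i+1}] & [c_0] & [\bar c_0]\\[2pt]
\hline
\rule{0pt}{12pt}\text{inputs}
& \langle b_ic_i\rangle,\langle\bar b_i\bar c_i\rangle
& \langle b_i\bar c_i\rangle,\langle\bar b_ic_i\rangle
& \langle\bar b_i\rangle,\langle\bar c_i\rangle
& \langle b_ic_i\rangle
& \langle\bar c_0\rangle
& \langle c_0\rangle
\end{array}
\]
Give weight \(1+2^i\) to \([b_i],[c_i],\langle b_i\rangle,\langle c_i\rangle\)
and weight \(1\) to all other gates.

Let \(X(u,v)\) consist of the literal gates whose labels hold in \(u\) and the
term gates whose labels hold in \(v\). It contains two literal gates and three
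term gates at each position, so it is a nonempty proper subset.
A term gate has no input in \(X(u,v)\) exactly when its label holds in \(u\).
A literal gate has none exactly when its label holds in \(v^+\). Therefore
\[
F(X(u,v))=X(v^+,u),\qquad w(X(u,v))=5d+|u|+|v|.
\]
Start from \(X_0=X(e,e)\), where \(e\) has \(c_0=1\) and all other bits zero.
By~\eqref{eq:increment} and induction, for \(n\le2^d\) the two configurations
of \(X_n=F^n(X_0)\) have values \(1+\lceil n/2\rceil\) and
\(1+\lfloor n/2\rfloor\). Here~\eqref{eq:increment} applies because the second
value is at most \(2^{d-1}\) when \(n<2^d\). Hence \(w(X_n)=5d+2+n\), and the
orbit is rising.
\end{proof}

\subsection{Completing the proofs of Theorems~\ref{thm:disc} and~\ref{thm:avg}}

\begin{proof}
Apply the construction to the network of Lemma~\ref{lem:count}. The MDP has
\(N=288d+2\) states and at most two actions per state.
By Lemma~\ref{lem:sim}, both rules take at least \(3(2^d-1)\) iterations.
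Since \(W\le12d\,2^d\), each of the \(O(N)\) rewards and the discount have
\(O(N)\) bits, which gives \(O(N^2)\) bits in total.
This proves Theorem~\ref{thm:disc}.

Every state can reach the hub of its ring. A hub can reach the other hub, the
readers of the other ring, and all states of its own ring other than readers.
The transition graph is therefore strongly connected. The cycle through all
lanes of a ring has mean \(W\), so every state has optimal gain at least
\(W\). By Lemma~\ref{lem:sim}, all gains remain below \(W\) during the first
\(3(2^d-1)\) iterations. This proves Theorem~\ref{thm:avg}.
\end{proof}

Adding \(R\) to every reward changes no comparison under either rule, so both
theorems also hold with nonnegative integer rewards.

\section{Conclusion}

On deterministic MDPs with two actions per state, Howard's policy iteration
can follow any rising orbit of a NOR network. The simulation rests on an
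asymmetry of the lanes: a lane closes in one iteration when its exits lead to
a better cycle, but takes five iterations to reopen. Applied to a carry-save
counter, it gives the exponential lower bounds of \citet{ZhongYe} for
discounted and average rewards on one family of instances.

\end{document}
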